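\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,geometry,bm}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\ve}{\varepsilon}

\title{Proving Entropy Finiteness and Pitman--Yor Consistency\\ Using Telescoping Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Shannon entropy of a distribution with infinite support may diverge, so an estimator built from such a distribution needs a finiteness argument.
Hashino and Tsukuda determined when a regularly varying probability vector has finite entropy, and deduced that their Pitman--Yor entropy estimator is consistent.
Their argument rests on Karamata's representation theorem and Stirling's formula.
We give elementary proofs of both results.
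All three cases of the finiteness theorem follow from one telescoping sum, obtained by repeatedly halving the index.
This needs no monotonicity and uses regular variation only at the scale factor $1/2$.
A second telescoping sum bounds the entropy of the marginal Pitman--Yor process explicitly, and gives almost sure consistency with no use of regular variation.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Shannon entropy is a standard index of the diversity of a population.
When the number of species is unknown, an estimator has to allow for species missing from the sample.
Archer et al.~\cite{Archer} did so by means of the Pitman--Yor process~\cite{PY}.
Building on their model, Hashino and Tsukuda~\cite{HT} estimate the population entropy by the entropy of a predictive distribution with infinite support.

We keep the notation of \cite{HT} where possible.
The symbols $\Delta_K$ and $\Delta_\infty$ stand for the sets of probability vectors with strictly positive entries, indexed by $\{1,\ldots,K\}$ and by $\mathbb{N}=\{1,2,\ldots\}$, respectively.
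With $h(x)=-x\log x$ and $h(0)=0$, the entropy of such a vector is
\[
H(\bm{p})=\sum_k h(p_k)\in[0,\infty].
\]
We write $a_k\sim b_k$ when $a_k/b_k\to1$.

The main theorem of \cite{HT}, Theorem~5.8 there, concerns an eventually monotone $\bm{p}\in\Delta_\infty$ that varies regularly with index $-\rho\le-1$.
It states that $H(\bm{p})$ is finite when $\rho>1$, and that for $\rho=1$ it is finite exactly when $\sum_k p_k\log k<\infty$.
The theorem is applied in \cite[Proposition~6.1]{HT} to prove consistency of the estimator, and again in \cite{HT2}.
Its proof passes through two lemmas, each of which invokes Karamata's representation theorem.

The closest earlier work is that of Wyner~\cite{Wyner} and Baccetti and Visser~\cite[Section~7]{BV}.
They compare $H(\bm{p})$ with $\sum_k p_k\log k$ for nonincreasing $\bm{p}$.
In \cite{BV}, one direction comes from the Gibbs inequality and the other from the bound $p_k\le1/k$.
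This settles the cases with $\rho=1$, but the case $\rho>1$ requires a third ingredient, an estimate for the decay of $p_k$.
We observe that a two-sided decay estimate can be read directly from the definition of regular variation, and that it makes the other two ingredients unnecessary.
The resulting proof treats the three cases at once, under weaker hypotheses than those of \cite{HT}, and uses only elementary facts about limits and series.

Section~\ref{sec:mpy} bounds the entropy of the marginal Pitman--Yor process, and Section~\ref{sec:estimator} recalls the estimator.
Section~\ref{sec:finiteness} proves the main theorem; that proof can be read on its own.
Consistency is proved in Section~\ref{sec:consistency}, and Section~\ref{sec:conclusion} concludes.

\section{Marginal Pitman--Yor distribution}\label{sec:mpy}

\subsection{Probability mass function}

For $d\in[0,1)$ and $\beta>-d$, define $\bm{\pi}(d,\beta)=(\pi_1,\pi_2,\ldots)$ by
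\begin{equation}\label{eq:mpy}
\pi_k=\frac{1-d}{\beta+1}\prod_{j=1}^{k-1}\frac{\beta+jd}{\beta+jd+1}\quad(k=1,2,\ldots).
\end{equation}
This is the marginal Pitman--Yor process (MPY) of \cite[equation~(2.1)]{HT} with discount $d$ and concentration $\beta$, after the first factor of the product there is absorbed into the constant.
Formula \eqref{eq:mpy} is all that we use about the Pitman--Yor process.

\subsection{Bounds for the Shannon entropy of MPY}

In \cite[Corollary~5.12]{HT}, finiteness of this entropy is deduced from the main theorem and Stirling's formula, with a separate argument for $d=0$.
The next proposition gives it directly for all parameter values.

\begin{prop}\label{prop:mpy}
Let $d\in[0,1)$ and $\beta>-d$. Then $\bm{\pi}=\bm{\pi}(d,\beta)$ belongs to $\Delta_\infty$, and
\[
-\frac{1}{\beta+1}\le H(\bm{\pi})-\log\frac{\beta+1}{1-d}-\frac{1}{1-d}\le0.
\]
\end{prop}

\begin{proof}
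Put $b_k=\beta+kd>0$ for $k\ge1$.
By \eqref{eq:mpy}, $(b_k+1)\pi_{k+1}=b_k\pi_k$, or equivalently
\[
(1-d)\pi_{k+1}=b_k\pi_k-b_{k+1}\pi_{k+1}.
\]
Thus $b_k\pi_k$ decreases to some $c\ge0$, and $\sum_k\pi_k<\infty$.
Since $\pi_k\ge c/b_k$ and $\sum_k1/b_k=\infty$, we must have $c=0$.
Telescoping therefore gives
\begin{equation}\label{eq:tail}
\sum_{i>k}\pi_i=\frac{b_k\pi_k}{1-d}.
\end{equation}
Taking $k=1$ shows that $\sum_i\pi_i=\pi_1(\beta+1)/(1-d)=1$.

Next, $-\log\pi_i=-\log\pi_1+\sum_{k=1}^{i-1}\log(1+1/b_k)$.
Multiply by $\pi_i$, sum over $i$, and interchange the two nonnegative sums.
By \eqref{eq:tail},
\[
H(\bm{\pi})=-\log\pi_1+\frac{1}{1-d}\sum_{k=1}^\infty\pi_k\,b_k\log\Bigl(1+\frac1{b_k}\Bigr).
\]
Because $b/(b+1)\le b\log(1+1/b)\le1$ for $b>0$, the $k$-th summand lies between $\pi_{k+1}$ and $\pi_k$.
The series hence lies between $1-\pi_1$ and $1$, and substituting $\pi_1=(1-d)/(\beta+1)$ gives both bounds.
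\end{proof}

\begin{rem}
The upper bound reads $H(\bm{\pi})\le-\log\max_k\pi_k+1/(1-d)$.
Inequalities of this type are due to Bobkov and Madiman~\cite{BM} for densities, and to Melbourne and Tkocz~\cite{MT} for log-concave distributions on the integers.
The latter class contains the geometric case $d=0$.
For $d>0$ the ratios $\pi_{k+1}/\pi_k$ strictly increase, so $\bm{\pi}$ is not log-concave.
\end{rem}

\section{The Hashino--Tsukuda estimator}\label{sec:estimator}

Suppose that a sample of size $N$ contains $T\ge1$ species, with counts $n_1,\ldots,n_T$.
For $d\in[0,1)$ and $\alpha>-d$, the predictive probability vector is
\begin{equation}\label{eq:q}
\bm{q}_{N,d,\alpha}=\left(\frac{n_1-d}{N+\alpha},\ldots,\frac{n_T-d}{N+\alpha},\ \frac{\alpha+Td}{N+\alpha}\,\bm{\pi}(d,\alpha+Td)\right).
\end{equation}

\begin{dfn}[{\cite[Sections~4 and~6]{HT}}]\label{dfn:est}
Fix $d_0\in[0,1)$ and $\alpha_0>-d_0$.
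The estimator is $\hat H_N=H(\bm{q}_{N,\hat d,\hat\alpha})$, where $(\hat d,\hat\alpha)$ is a function of the sample that equals $(d_0,\alpha_0)$ whenever no species is observed exactly once.
\end{dfn}

For samples with singletons, Hashino and Tsukuda choose $(\hat d,\hat\alpha)$ by minimizing an estimated upper bound on a cross entropy, whose critical points they compute in \cite[Theorem~3.4]{HT}.
That choice plays no part in consistency, so Definition~\ref{dfn:est} leaves it arbitrary.

\section{Finiteness of entropy under regular variation}\label{sec:finiteness}

\subsection{Regular variation and the halving condition}

\begin{dfn}
A function $f:(0,\infty)\to(0,\infty)$ is regularly varying with index $-\rho$ if $f(\lambda t)/f(t)\to\lambda^{-\rho}$ as $t\to\infty$, for every $\lambda>0$.
\end{dfn}

In \cite{HT}, this condition is imposed on the step function that takes the value $p_k$ on $(k-1,k]$, that is, on $f(t)=p_{\lceil t\rceil}$.
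Choosing $\lambda=1/2$ and $t=k\in\mathbb{N}$ in the definition gives
\begin{equation}\label{eq:half}
\lim_{k\to\infty}\frac{p_{\lceil k/2\rceil}}{p_k}=2^{\rho}.
\end{equation}
We call \eqref{eq:half} the halving condition.

\subsection{Finiteness of the Shannon entropy}

The following statement contains \cite[Theorem~5.8]{HT}.

\begin{thm}\label{thm:main}
Let $\rho\ge1$ and $\bm{p}\in\Delta_\infty$.
Assume that $t\mapsto p_{\lceil t\rceil}$ is regularly varying with index $-\rho$, or merely that \eqref{eq:half} holds.
\begin{enumerate}
\item[(i)] If $\rho>1$, then $H(\bm{p})<\infty$.
\item[(ii)] If $\rho=1$ and $\sum_kp_k\log k<\infty$, then $H(\bm{p})<\infty$.
\item[(iii)] If $\rho=1$ and $\sum_kp_k\log k=\infty$, then $H(\bm{p})=\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $B_j$ be the set of integers in $(2^{j-1},2^j]$. By \eqref{eq:half},
\[
\ve_j:=\max_{n\in B_j}\left|\log_2\frac{p_{\lceil n/2\rceil}}{p_n}-\rho\right|\to0\quad(j\to\infty).
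\]
For $j\ge1$, the map $n\mapsto\lceil n/2\rceil$ sends $B_j$ into $B_{j-1}$, and $B_0=\{1\}$.
Apply it $m$ times to $k\in B_m$.
The logarithms telescope, so
\[
\left|\log_2\frac{p_1}{p_k}-\rho m\right|\le\ve_1+\cdots+\ve_m=o(m).
\]
Since $m=\lceil\log_2k\rceil$, this says that
\begin{equation}\label{eq:log}
-\log p_k\sim\rho\log k\quad(k\to\infty).
\end{equation}
Hence the nonnegative series $\sum_kp_k(-\log p_k)$ and $\sum_kp_k\log k$ converge or diverge together, which proves (ii) and (iii).
By \eqref{eq:log} again, $p_k\log k=k^{-\rho+o(1)}$.
This is summable when $\rho>1$, which proves (i).
\end{proof}

\begin{rem}
For regularly varying functions, relation \eqref{eq:log} is classical \cite[Proposition~1.3.6]{BGT}.
It is obtained there from the representation theorem, which in turn rests on the uniform convergence theorem.
Neither is needed above, because halving an integer and rounding up gives another integer, so the single limit \eqref{eq:half} controls every step.
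The device itself has precedents.
R\'enyi~\cite{Renyi} iterates integer division to characterize the logarithm among additive arithmetic functions.
Ratios like those in \eqref{eq:half} appear in the second ratio test of Ali~\cite{Ali}, a relative of Cauchy's condensation test.
\end{rem}

\begin{rem}
The halving condition is strictly weaker than regular variation.
Write $\|x\|$ for the distance from $x$ to the nearest integer, and for $\rho\ge1$ take
\[
p_k\propto\frac{1+\|\log_2k\|}{k^{\rho}\{\log(k+1)\}^2}.
\]
Condition \eqref{eq:half} holds because $\log_2\lceil k/2\rceil=\log_2k-1+O(1/k)$.
It forces any index of regular variation of $f(t)=p_{\lceil t\rceil}$ to be $-\rho$.
Along $t=2^j$, however, $f(\sqrt2\,t)/f(t)$ tends to $\frac32\cdot2^{-\rho/2}$, so $f$ is not regularly varying.
\end{rem}

\section{Strong consistency of the entropy estimator}\label{sec:consistency}

Fix $K\in\mathbb{N}$ and $\bm{p}\in\Delta_K$.
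Let the sample of size $N$ consist of the first $N$ terms of a sequence of independent draws from $\bm{p}$, and let $\tilde n_{N,i}$ be the count of species $i$ in it.
The next result contains \cite[Proposition~6.1]{HT}, which asserts convergence in probability.
As in that paper, we use the disappearance of singletons and split off the entropy of the unseen species.
Proposition~\ref{prop:mpy} replaces the regular variation theory, and arguing along a sample path avoids estimates on exceptional events.

\begin{prop}\label{prop:consistency}
As $N\to\infty$, $\hat H_N\to H(\bm{p})$ almost surely, and hence in probability.
\end{prop}

\begin{proof}
By the strong law of large numbers, almost surely $\tilde n_{N,i}/N\to p_i>0$ for all $i\le K$.
Fix such a sample path.
For all large $N$ every count is at least $2$, so $T=K$ and $(\hat d,\hat\alpha)=(d_0,\alpha_0)$.
Put $\beta=\alpha_0+Kd_0>0$ and $w_N=\beta/(N+\alpha_0)$.
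Using $h(wx)=xh(w)+wh(x)$ in \eqref{eq:q}, we obtain for these $N$
\begin{equation}\label{eq:decomp}
\hat H_N=\sum_{i=1}^Kh\left(\frac{\tilde n_{N,i}-d_0}{N+\alpha_0}\right)+h(w_N)+w_NH(\bm{\pi}(d_0,\beta)).
\end{equation}
By Proposition~\ref{prop:mpy}, $H(\bm{\pi}(d_0,\beta))$ is a finite constant.
Since $w_N\to0$ and $h$ is continuous on $[0,1]$, the right-hand side tends to $\sum_{i=1}^Kh(p_i)=H(\bm{p})$.
\end{proof}

\begin{rem}
Formula \eqref{eq:decomp} also measures the correction to the plug-in estimator $\hat H_N^{\mathrm{ML}}=\sum_ih(\tilde n_{N,i}/N)$.
The function $h$ is Lipschitz near each $p_i$, so the first sum in \eqref{eq:decomp} equals $\hat H_N^{\mathrm{ML}}+O(1/N)$.
Expanding $h(w_N)$ then gives, almost surely,
\[
\hat H_N-\hat H_N^{\mathrm{ML}}=(\alpha_0+Kd_0)\frac{\log N}{N}+O\left(\frac1N\right).
\]
\end{rem}

\section{Conclusion}\label{sec:conclusion}

We have proved the finiteness theorem and the consistency result of Hashino and Tsukuda by two independent telescoping arguments.
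The first shows that the finiteness theorem depends only on the limit of $p_{\lceil k/2\rceil}/p_k$.
The second locates the entropy of the marginal Pitman--Yor process in an explicit interval of length $1/(\beta+1)$, and strong consistency follows by continuity.

As in \cite{HT}, consistency is established for a fixed finite population.
If $K$ grows with $N$, singletons may persist and the rule for selecting $(\hat d,\hat\alpha)$ matters.
The bounds of Proposition~\ref{prop:mpy} are explicit in both parameters and may be useful in that setting.

\end{document}
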